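# Robust PCA in All Dimensions at Once: The Exact Outlier Trade-off and a Matrix-Free Convex Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical principal component analysis (PCA) uses one offset and one ordered basis for every target dimension. We determine when this remains possible in the presence of arbitrary outliers. Suppose that fits of dimension $d$ have to withstand $m_d$ outliers among $N$ points. We prove that a single offset can serve all dimensions if and only if
$$m_0+\dots+m_{d-1}+2m_d<N\qquad\text{for every } d,$$
and we find its optimal error up to an absolute factor. The proof rests on a Helly theorem for convex sets that lie near affine subspaces of different dimensions.

On this entire range, a few convex programs produce weights for which ordinary weighted PCA is robust in all dimensions simultaneously. The discarded weight is arbitrarily close to the unavoidable amount $\sum_d m_d$. The constants do not depend on any dimension, and the algorithm is matrix-free.

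**Keywords.** Robust PCA, offset, adversarial outliers, Helly's theorem, matrix-free optimization.

**AMS subject classification.** 62H25, 62F35, 52A35, 65K10.

## 1 Introduction

PCA approximates data by an affine subspace in the least squares sense. All optimal subspaces pass through the mean and can be chosen nested, so the dimension may be selected after the computation. A single outlier can destroy both the mean and the components, which has led to many robust variants [14].

Most of them search for a linear subspace and assume that the data have been centered beforehand, often by the geometric median. This applies to the convex REAPER model [15]. Beinert and Steidl [2] regularized that model so that an upper bound on the dimension suffices, and gave a matrix-free solver. They also pointed out that the choice of the offset is unresolved. They showed that a least absolute deviation hyperplane can be chosen through data points, whereas subspaces of lower dimension may miss all of them.

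Guarantees against arbitrary outliers are available for one dimension $d$ at a time. Outlier Pursuit [18] and the thresholding method of [6] recover a linear subspace from incoherent inliers. Maunu and Lerman [16] reach inlier-to-outlier ratios close to $d$ for noiseless or slightly noisy data. They briefly treat affine subspaces and leave general noise open. For noiseless affine subspaces, local convergence of reweighted least squares is proved in [13]. Bhaskara and Kumar [3] allow arbitrary data, but enlarge both the dimension and the number of outliers by factors depending on a condition number.

Two extreme cases of the offset problem are understood from mean estimation. For $d=0$, any outlier fraction below $1/2$ can be tolerated, and the optimal error order is attained in polynomial time [4]. For affine equivariant estimation in $\mathbb R^n$, which corresponds to $d=n-1$, Chen and Cherapanamjeri [5] showed that the error is unbounded from the fraction $1/(n+1)$ on. They constructed an estimator for smaller fractions by Helly's theorem.

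In this paper, we treat the unknown offset and the unknown dimension together. We prescribe a number $m_d$ of outliers for each dimension and set
$$s:=\frac1N\max_d\,(m_0+\dots+m_{d-1}+2m_d).\tag{1}$$
There are two main results.

(i) An offset whose distance to the inlier subspace is controlled by the noise level, in all dimensions at once, exists for all data exactly if $s<1$. Thus each dimension may spend less than half of what the lower dimensions have left over. The optimal error constant is of order $\sqrt{s/(1-s)}$ (Theorem 3.3). In particular, knowing only an upper bound $D$ on the dimension reduces the tolerable outlier fractions by a factor asymptotic to $\log D$.

(ii) Whenever $s<1$, we compute in polynomial time one weight vector whose weighted PCA yields the offset and the nested components for all dimensions (Theorem 7.2). It discards weight at most $(1+2\delta)\sum_dm_d$ for any prescribed $\delta>0$, and discarding $\sum_d m_d$ is necessary. The noise may have any size and is measured in the spectral norm.

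For $s\le1/2$, a single convex program attains the optimal error order in (i). As $s\to1$, the constant of the efficient method is larger than the optimal one.

Several ideas come from earlier work. The proof of (i) follows the pattern of [5], with Helly's theorem for existence and a simplex for the lower bound. It uses the resilience of means under deletion [17]. Applying Helly's theorem inside one low-dimensional member of a family goes back to Gao, Langberg and Schulman [8]; see [1] for other dimension-free versions. The new ingredient is the treatment of different dimensions and scales within one family. Our convex model is related to the log-determinant program for radial isotropic position [9] and to reweightings that cap leverage scores [7]. It replaces the determinant by a graded product of leading eigenvalues.

Section 2 fixes the notation. Section 3 determines the optimal offset. The convex model is introduced in Section 4, minimized in Section 5 and analyzed in Section 6. Section 7 combines several instances of it to cover the whole range $s<1$, and Section 8 concludes.

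## 2 Notation and preliminaries

**Linear algebra.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball, and $\Pi_L$ for the orthogonal projector onto a linear subspace $L$. Eigenvalues are listed in descending order. For a positive definite $C\in\mathbb R^{n,n}$, put
$$\pi_j(C):=\lambda_1(C)\cdots\lambda_j(C)=\max_{U\in \mathrm{St}(n,j)}\det(U^{\mathrm T}CU),\tag{2}$$
where $\mathrm{St}(n,j)$ consists of the $n\times j$ matrices with orthonormal columns. We use the Courant–Fischer theorem and the interlacing inequalities $\lambda_i(C)\le\lambda_i(C+zz^{\mathrm T})\le\lambda_{i-1}(C)$, see [10].

**Convex analysis.** Helly's theorem states that finitely many convex subsets of a $d$-dimensional affine space have a common point if any $d+1$ or fewer of them do.

**Outlier profiles.** The data are $x_1,\dots,x_N\in\mathbb R^n$, and $[N]:=\{1,\dots,N\}$. For a nonempty $I\subseteq[N]$, let $\bar x_I$ be the mean of the corresponding points. Their *noise level* with respect to a linear subspace $L\ne\mathbb R^n$ is given by
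$$\sigma(I,L)^2:=\max_{v\perp L,\ \|v\|=1}\ \frac1{|I|}\sum_{k\in I}\langle v,x_k-\bar x_I\rangle^2 .$$
The noise level never exceeds the root mean square distance of these points to any translate of $L$. For isotropic noise it is smaller by a factor of about $\sqrt{n-\dim L}$.

A *profile* is a sequence of integers $N>m_0\ge\dots\ge m_{n-1}\ge0$ with $m_0\ge1$. Let $D_*$ be the last index with $m_{D_*}\ge1$, let $M:=\sum_dm_d$, and define $s$ by (1). Then $M\le sN$ and $2m_0\le sN$.

**Definition 2.1.** A pair $(I,L)$ is *admissible* if $N-|I|\le m_{\dim L}$. A point $b$ is a *$\gamma$-offset* if
$$\operatorname{dist}(b,\bar x_I+L)\le\gamma\,\sigma(I,L)\qquad\text{for all admissible }(I,L).$$

Every admissible pair could be the true set of inliers together with its subspace. Hence this is exactly what a worst-case guarantee for an estimator requires. Monotonicity of the profile is no restriction, since a guarantee in dimension $d+1$ implies the same guarantee in dimension $d$: enlarge $L$ orthogonally to the direction in which the distance is attained.

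## 3 The optimal offset

The geometric median has breakdown point $1/2$ [11]. As an offset for lines, it does not tolerate even one outlier.

**Counterexample 3.1 (Geometric median).** Let $N\ge3$ be odd. Place $(N-1)/2$ points at each of $(\pm N,0)$ and one point at $(0,1)$. The unit vectors from $(0,1)$ to the other points sum to a vector of length less than one, so the geometric median is $(0,1)$. It misses the horizontal axis, although the inliers have noise level zero. Moreover, the distances of the data to this axis sum to $1$. For a line through the median with normal $(\sin\varphi,\cos\varphi)$, they sum to $(N-1)\max\{N|\sin\varphi|,|\cos\varphi|\}\ge(N-1)/\sqrt2$.

To construct better offsets, we need the following version of Helly's theorem.

**Theorem 3.2 (Graded Helly theorem).** *Consider finitely many convex sets $K_i\subseteq A_i+r_i\mathbb B$, where $A_i\subseteq\mathbb R^n$ is an affine subspace of dimension $d_i$ and $r_i\ge0$. Call a subfamily with $t\ge1$ members* light *if it can be numbered such that*
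$$d_j\ge\min\{j-1,\ t-2\},\qquad j=1,\dots,t.$$
*If every light subfamily has a common point, then some point $b$ satisfies $\operatorname{dist}(b,K_i)\le8r_i$ for all $i$.*

*Proof.* Round each positive $r_i$ up to an integer power of two. Let $\varrho_1<\dots<\varrho_q$ be the resulting distinct radii, possibly including zero. The *level* $\ell(i)$ of a member $i$ is the index of its rounded radius. For a subfamily $\mathcal G$, let $\mathcal G_{\ge\ell}$ consist of its members of level at least $\ell$. Call $i\in\mathcal G$ *settled* in $\mathcal G$ if
$$|\mathcal G_{\ge\ell(i)}|\le d_i+1\qquad\text{or}\qquad|\mathcal G|\le d_i+2 .$$
A settled member stays settled when other members are removed. If all members are settled, numbering them by decreasing level shows that $\mathcal G$ is light.

Put $\epsilon_\ell(i):=2\sum_{\ell\le h\le\ell(i)}\varrho_h$, which is zero for $\ell(i)<\ell$. We prove the following claim by downward induction on $\ell=q+1,\dots,1$.

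*If all members of $\mathcal G$ of level less than $\ell$ are settled in $\mathcal G$, then the sets $K_i+\epsilon_\ell(i)\mathbb B$, $i\in\mathcal G$, have a common point.*

For $\ell=q+1$, this follows from the hypothesis. Let $\ell\le q$. If $\mathcal G$ has no member of level $\ell$, the claim for $\ell+1$ applies. Otherwise, choose a member $p$ of level $\ell$ with the smallest dimension $d:=d_p$. Consider the following convex subsets of $K_p$:
$$Z_*:=K_p\cap\bigcap_{i\in\mathcal G,\ \ell(i)<\ell}K_i,\qquad Z_i:=K_p\cap\bigl(K_i+\epsilon_{\ell+1}(i)\mathbb B\bigr),\quad i\in\mathcal G_{\ge\ell}\setminus\{p\}.$$

Select at most $d+1$ of them. Let $\mathcal H\subseteq\mathcal G$ consist of $p$ and the other members occurring in their definitions. If $Z_*$ is selected, then $|\mathcal H_{\ge\ell}|\le d+1$. If not, then $|\mathcal H|\le d+2$. In both cases, the members of level $\ell$ are settled in $\mathcal H$ by the choice of $p$, and those of lower level remain settled. By the claim for $\ell+1$, the selected sets have a common point. This point lies in $K_p$, hence within $\varrho_\ell$ of $A_p$.

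Helly's theorem therefore applies to the sets $(Z+\varrho_\ell\mathbb B)\cap A_p$, where $Z$ runs through $Z_*$ and all $Z_i$. Let $y$ be a common point, and choose $b\in Z_*$ with $\|b-y\|\le\varrho_\ell$. Then $b\in Z_i+2\varrho_\ell\mathbb B$ for all $i$, which proves the claim.

For $\ell=1$, the claim applies to the whole family, and $\epsilon_1(i)\le4\varrho_{\ell(i)}\le8r_i$. ∎

**Theorem 3.3 (Exact trade-off).** *Fix $N$, $n$ and a profile. Let $\gamma^*$ be the infimum of all $\gamma$ such that every family of $N$ points in $\mathbb R^n$ has a $\gamma$-offset. If $s\ge1$, then $\gamma^*=\infty$. If $s<1$, then*
$$\frac1{\sqrt2}\sqrt{\frac s{1-s}}\ \le\ \gamma^*\ \le\ 9\sqrt{\frac s{1-s}} .$$

*Proof.* *Upper bound.* Put $\gamma_0:=\sqrt{s/(1-s)}$. Let $J\subseteq I$ with $|J|\ge(1-s)N$, and set $p:=|J|/|I|\ge1-s$. For a unit vector $v\perp L$, the Cauchy–Schwarz inequality gives
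$$|J|\,|\langle v,\bar x_J-\bar x_I\rangle|=\Bigl|\sum_{k\in I}(\mathbf 1_J(k)-p)\langle v,x_k-\bar x_I\rangle\Bigr|\le|I|\sqrt{p(1-p)}\,\sigma(I,L).$$
Consequently, for every $L$,
$$K_I:=\operatorname{conv}\{\bar x_J:\ J\subseteq I,\ |J|\ge(1-s)N\}\subseteq\bar x_I+L+\gamma_0\sigma(I,L)\mathbb B.\tag{3}$$

We apply Theorem 3.2 to the family indexed by all $(I,d)$ with $N-|I|\le m_d$. The member $(I,d)$ is the set $K_I$, with dimension $d$ and radius $\gamma_0\min_{\dim L=d}\sigma(I,L)$. Each member is nonempty. In a light subfamily of size $t\ge2$, the sets $I_j$ together omit at most
$$\sum_{j=1}^tm_{d_j}\le m_0+\dots+m_{t-3}+2m_{t-2}\le sN$$
indices. Hence the mean over $\bigcap_jI_j$ is a common point. By (3), the point supplied by Theorem 3.2 is a $9\gamma_0$-offset.

*Lower bound.* Suppose that all data have a $\gamma$-offset. Let $D$ attain the maximum in (1), and put $R:=\max\{1-s,0\}N$. Distribute $N-R$ indices among disjoint groups $G_0,\dots,G_{D+1}$, with $|G_d|\le m_d$ for $d\le D$ and $|G_{D+1}|\le m_D$. If $s<1$, these bounds are equalities.

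Fix $0<\xi<1$. For $d\le D$, place the points of $G_d$ at $z_d:=\xi^de_{d+1}$, where $e_j$ is the $j$th unit vector. Place those of $G_{D+1}$ at $0$, and the remaining $R$ points at $z_D/2$. The affine functions
$$f_d(x):=\xi^{-d}\langle e_{d+1},x\rangle\quad(d\le D),\qquad f_{D+1}:=1-f_0-\dots-f_D$$
sum to one. Let $b$ be a $\gamma$-offset. We bound $f_d(b)$ by taking $I:=[N]\setminus G_d$.

For $d<D$, let $L:=\operatorname{span}\{e_1,\dots,e_d\}$. Then $\sigma(I,L)\le\xi^{d+1}$, and $f_d$ vanishes on $\bar x_I+L$. Thus $f_d(b)\le\gamma\xi$.

For $d\in\{D,D+1\}$, let $L$ be the orthogonal complement of $\nabla f_d$ in $\operatorname{span}\{e_1,\dots,e_{D+1}\}$, which has dimension $D$. The function $f_d$ equals $1/2$ on a fraction $p:=R/(N-m_D)$ of the points in $I$ and vanishes on the others. Hence $\|\nabla f_d\|\,\sigma(I,L)=\frac12\sqrt{p(1-p)}$, and $f_d(b)\le\frac p2+\frac\gamma2\sqrt{p(1-p)}$.

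Summing these bounds and letting $\xi\to0$ yields
$$1\le p+\gamma\sqrt{p(1-p)}.$$
For $s\ge1$ we have $p=0$, a contradiction. For $s<1$ we obtain
$$\gamma^2\ge\frac{1-p}p=\frac{sN-m_D}{(1-s)N}\ge\frac s{2(1-s)}.\qquad∎$$

**Remark 3.4.** Two profiles illustrate the theorem.

(a) Let $m_d=\lfloor c\,2^{-d-1}N\rfloor$ with $c<1$. Then $s\le c$. One offset thus tolerates almost half of the data as outliers for $d=0$, almost a quarter for lines, almost an eighth for planes, and so on.

(b) For a single known dimension $d$, the limiting outlier fraction is $1/(d+2)$. If only $d\le D$ is known, consider $m_d=\lfloor cN/(d+2)\rfloor$ for $d\le D$ and $m_d=0$ otherwise. As $N\to\infty$, the threshold for $c$ is
$$\Bigl(\frac12+\frac13+\dots+\frac1{D+1}+\frac2{D+2}\Bigr)^{-1}\sim\frac1{\log D}.$$

## 4 A convex model for the weights

The preceding construction involves exponentially many sets and provides no components. We now seek weights for which ordinary PCA does the whole job.

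Fix an accuracy $\varepsilon>0$ and set $\theta:=N\varepsilon^2$. For a nonzero $w\in[0,\infty)^N$ and $a\in\mathbb R^n$, define
$$W:=\sum_kw_k,\qquad b_w:=\frac1W\sum_kw_kx_k,$$
$$C_a(w):=\theta\,\mathrm{Id}+\sum_kw_k(x_k-a)(x_k-a)^{\mathrm T},\qquad C(w):=C_{b_w}(w).$$
We have $C(w)\preceq C_a(w)$ for every $a$. In particular, $C(w)$ is monotone in $w$.

The model has a top dimension $0\le D\le D_*$ and an index $0\le h\le D+1$. It also has an *anchor* $a$ in the convex hull of the data, which serves as the offset for the dimensions below $h$. The basic case is $h=0$, where no anchor is needed. For $d\le D$, put
$$V_d(w):=\begin{cases}\pi_{d+1}(C_a(w))&\text{if } d<h,\\ W\,\pi_{d+1}(C(w))&\text{if } d\ge h.\end{cases}$$
Let $c_d:=m_d-m_{d+1}$ for $d<D$ and $c_D:=m_D$, so that $\sum_{j=d}^Dc_j=m_d$. Writing $w=e^u$ componentwise, we consider, for $\delta>0$,
$$\min_{u\in(-\infty,0]^N}F(u),\qquad F(u):=-\sum_{k=1}^Nu_k+(1+\delta)\sum_{d=0}^Dc_d\log V_d(e^u).\tag{4}$$

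Set $\nu_d:=d+1$ for $d<h$ and $\nu_d:=d+2$ for $d\ge h$. The *budget* of the model is
$$B:=\sum_{d=0}^Dc_d\nu_d=\begin{cases}m_0+\dots+m_D+m_h&\text{if }h\le D,\\ m_0+\dots+m_D&\text{if }h=D+1.\end{cases}$$
We always assume $(1+\delta)B<N$. We call $w=e^u$, $u\le0$, a *solution* of (4) if
$$F(u)\le\min F+\eta,\qquad\eta:=\frac{\delta\,m_D}{6(1+\delta)}.$$

**Lemma 4.1 (Convexity).** *The function $V_d$ is a maximum of polynomials of degree at most $\nu_d$ that have nonnegative coefficients and are affine in each variable. In particular, $F$ is convex.*

*Proof.* We use (2). For $d<h$, the Cauchy–Binet formula shows that $\det(U^{\mathrm T}C_a(w)U)$ is such a polynomial. For $d\ge h$, put $y_k:=(1,U^{\mathrm T}x_k)\in\mathbb R^{d+2}$. Taking a Schur complement gives
$$W\det(U^{\mathrm T}C(w)U)=\det\Bigl(\theta\operatorname{diag}(0,1,\dots,1)+\sum_kw_ky_ky_k^{\mathrm T}\Bigr),$$
and Cauchy–Binet applies again. After the substitution $w=e^u$, the logarithm of each polynomial is a log-sum-exp function and hence convex. ∎

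Let $\Delta$ be the diameter of the data and $\Lambda:=\log(N+\Delta^2/\varepsilon^2)$.

**Proposition 4.2 (Discarded weight).** *Problem (4) has a minimizer $\hat u$, and $\|\hat u\|^2\le(1+\delta)B\Lambda^2$. Every solution satisfies*
$$N-W\le\bigl(1+\tfrac76\delta\bigr)B.\tag{5}$$

*Proof.* All eigenvalues are at least $\theta$, and $\log W\ge\frac1N\sum_ku_k$. The total coefficient of $\log W$ in $F$ is less than $N$. Hence $F$ is coercive on $(-\infty,0]^N$ and has a minimizer.

For $t>0$, replace every $u_k$ by $\min\{u_k+t,0\}$. By Lemma 4.1, this multiplies $V_d$ by at most $e^{t\nu_d}$. Therefore
$$\sum_k\min\{t,|u_k|\}\le(1+\delta)Bt+F(u)-\min F.\tag{6}$$
Taking $t=1$ and using $1-w_k\le\min\{1,|u_k|\}$ and $\eta\le\delta B/6$ gives (5).

Letting $t\to0$ in (6) shows that $\hat u$ has at most $(1+\delta)B<N$ nonzero entries. Thus $\hat w:=e^{\hat u}$ has total weight at least one. For each polynomial in Lemma 4.1, the derivative of its logarithm with respect to $u_k$ is
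$$\ell_{d,k}=\mathbf 1_{\{d\ge h\}}\frac{w_k}W+w_k(x_k-z)^{\mathrm T}U\bigl(U^{\mathrm T}C_z(w)U\bigr)^{-1}U^{\mathrm T}(x_k-z),\tag{7}$$
where $z=a$ for $d<h$ and $z=b_w$ otherwise. At $\hat w$, this is at most $\hat w_k(1+\Delta^2/\theta)$, uniformly in $U$. If $\hat u_k<0$, increasing this coordinate cannot decrease $F$. Hence
$$1\le(1+\delta)m_0\hat w_k(1+\Delta^2/\theta)\le\hat w_ke^\Lambda,$$
and so $|\hat u_k|\le\Lambda$. ∎

## 5 Matrix-free realization

We minimize (4) by a projected subgradient method that allows inexact eigenvectors.

**Algorithm 5.1 (Matrix-free reweighting).**

*Input:* the data and the parameters of (4).

*Initialization:* $u^{(0)}:=0$, $G^2:=2(1+\delta)m_0N$, $\tau:=\eta/(2G^2)$, $T:=\lceil4(1+\delta)B\Lambda^2G^2/\eta^2\rceil$.

*Iteration:* for $r=0,\dots,T-1$, with $w:=e^{u^{(r)}}$:

1. For each $d\le D$, with $z$ as in (7), find $U_d\in\mathrm{St}(n,d+1)$ such that $\det(U_d^{\mathrm T}C_z(w)U_d)\ge e^{-\eta/(2N)}\pi_{d+1}(C_z(w))$.
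2. Compute $g_k:=(1+\delta)\sum_dc_d\ell_{d,k}$ from (7) with $U=U_d$.
3. Set $u_k^{(r+1)}:=\min\{0,\ u_k^{(r)}-\tau(g_k-1)\}$.

*Output:* $e^{\bar u}$, where $\bar u:=\frac1T\sum_{r<T}u^{(r)}$.

**Proposition 5.2 (Convergence).** *Algorithm 5.1 returns a solution of (4). For $\delta\le1$, the number of iterations is $O\bigl(NBm_0\Lambda^2/(\delta m_D)^2\bigr)$, independently of $n$.*

*Proof.* Freezing the matrices $U_d$ gives a convex minorant of $F$. At $u^{(r)}$, it has gradient $g-\mathbf 1$ and differs from $F$ by at most $(1+\delta)m_0\eta/(2N)\le\eta/2$. Thus
$$F(u^{(r)})-F(\hat u)\le\eta/2+\langle g-\mathbf 1,u^{(r)}-\hat u\rangle .$$
Lemma 4.1 implies $0\le\ell_{d,k}\le1$ and $\sum_k\ell_{d,k}\le\nu_d$. Hence $\|g-\mathbf 1\|^2\le N+(1+\delta)^2m_0B\le G^2$. Since the projection in step 3 is nonexpansive,
$$2\tau\langle g-\mathbf 1,u^{(r)}-\hat u\rangle\le\|u^{(r)}-\hat u\|^2-\|u^{(r+1)}-\hat u\|^2+\tau^2G^2.$$
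Summing over $r$ and using convexity and Proposition 4.2, we get
$$F(\bar u)-F(\hat u)\le\frac\eta2+\frac{\|\hat u\|^2}{2\tau T}+\frac{\tau G^2}2\le\eta.\qquad∎$$

**Remark 5.3.** Step 1 needs at most $D+1$ leading eigenvectors of each of two matrices. Their action on a vector costs $O(nN)$ operations, so they are never formed. No spectral gap is required. By [12, Theorem 1], $O(\log N/\zeta)$ steps of randomized subspace iteration return, with probability $0.99$, Ritz vectors whose Ritz values are at least $1-\zeta$ times the leading eigenvalues. The choice $\zeta=\eta/(4N(D+1))$ suffices, and repetition amplifies the success probability.

## 6 Performance analysis

We first show that no small set of points can account for almost all of the relevant volumes $V_j$. Let $w_I$ denote $w$ with the entries outside $I$ set to zero.

**Lemma 6.1.** *Let $w$ be a solution of (4), let $d\le D$, and let $N-|I|\le m_d$. Then $V_j(w)\le(1+4/\delta)V_j(w_I)$ for some $j\in\{d,\dots,D\}$.*

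*Proof.* Put $\rho:=\max_{d\le j\le D}V_j(w_I)/V_j(w)\le1$, and halve all weights outside $I$. By Lemma 4.1, the function $t\mapsto V_j(w_I+t(w-w_I))$ is nondecreasing and convex on $[0,1]$. Hence no $V_j$ increases, and those with $j\ge d$ are multiplied by at most $(1+\rho)/2$. As $F$ cannot decrease by more than $\eta$, division by $m_d\ge m_D$ gives
$$-\frac{\delta}{6(1+\delta)}\le\log2+(1+\delta)\log\frac{1+\rho}2 .$$
Using $\log(1+\rho)\le\rho$ and $\log2-\frac16\ge\frac12$, we obtain $\rho\ge\delta/(2+2\delta)$. Using instead $\log\frac{1+\rho}2\le-\frac{1-\rho}2$ and $\log2+\frac16\le1$, we obtain $\rho\ge1-2/(1+\delta)$. The first bound for $\delta\le2$ and the second for $\delta\ge2$ give $\rho\ge\delta/(\delta+4)$. ∎

The next lemma turns a bound on volumes into a bound in every direction, without any factor depending on the dimension.

**Lemma 6.2.** *Let $0\prec A\preceq C$ be $n\times n$ matrices, $1\le j\le n$, and $\|v\|=1$. Then*
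$$v^{\mathrm T}Cv\le\frac{\pi_j(C)}{\pi_j(A)}\Bigl(\sqrt{v^{\mathrm T}Av}+\sqrt{\lambda_j(A)}\Bigr)^2 .$$

*Proof.* Put $p:=v^{\mathrm T}Av$ and $q:=v^{\mathrm T}(C-A)v$. We may assume $q>0$. For $z:=(C-A)v/\sqrt q$, we have $\langle z,v\rangle^2=q$, and the Cauchy–Schwarz inequality gives $A+zz^{\mathrm T}\preceq C$. Let $\lambda_i$ and $\lambda_i'$ be the eigenvalues of $A$ and $A+zz^{\mathrm T}$. For $t>0$, Cauchy–Schwarz and the determinant formula for rank-one updates yield
$$1+\frac q{p+t}\le1+z^{\mathrm T}(A+t\,\mathrm{Id})^{-1}z=\prod_{i=1}^n\frac{\lambda'_i+t}{\lambda_i+t}.$$
The product of the first $j$ factors is at most $\prod_{i\le j}\lambda_i'/\lambda_i\le\pi_j(C)/\pi_j(A)$. By interlacing, the product of the others is at most $(\lambda_j+t)/(\lambda_n+t)\le(\lambda_j+t)/t$. Therefore
$$p+q\le\frac{\pi_j(C)}{\pi_j(A)}\,\frac{(p+t)(\lambda_j+t)}t,$$
and $t=\sqrt{p\lambda_j}$ gives the assertion. ∎

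For a given pair $(I,L)$, we abbreviate $\sigma_\varepsilon:=(\sigma(I,L)^2+\varepsilon^2)^{1/2}$.

**Theorem 6.3.** *Let $w$ be a solution of (4), and let $(I,L)$ be admissible with $d:=\dim L\le D$. Put $\alpha:=\operatorname{dist}(a,\bar x_I+L)$ if $d<h$, and $\alpha:=0$ otherwise. Then every unit vector $v\perp L$ satisfies*
$$\Bigl(\sum_{k=1}^Nw_k\langle v,x_k-\bar x_I\rangle^2\Bigr)^{1/2}\le\sqrt W\,\alpha+2\sqrt{(1+4/\delta)N}\,(\sigma_\varepsilon+\alpha).\tag{8}$$
*If $h=0$, then moreover*
$$\lambda_{d+1}(C(w))\le(1+4/\delta)\bigl(|I|\,\sigma(I,L)^2+\theta\bigr).\tag{9}$$

*Proof.* Translate the data and the anchor so that $\bar x_I=0$, and take $j$ from Lemma 6.1.

First let $j<h$. On unit vectors in $L^\perp$, the quadratic form of $A:=C_a(w_I)$ is at most $N(\sigma_\varepsilon^2+\alpha^2)$. By Courant–Fischer, the same bound holds for $\lambda_{j+1}(A)\le\lambda_{d+1}(A)$. Lemma 6.2 with index $j+1$ gives
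$$v^{\mathrm T}C_a(w)v\le4(1+4/\delta)N(\sigma_\varepsilon^2+\alpha^2).$$
Since $|\langle v,a\rangle|\le\alpha$, the triangle inequality yields (8).

Now let $j\ge h$. For $t>0$, put $y_k:=(t,x_k)\in\mathbb R^{n+1}$ and $H_t(w):=\theta\,\mathrm{Id}+\sum_kw_ky_ky_k^{\mathrm T}$. As $t\to\infty$, we have $\lambda_1(H_t(w))/t^2\to W$. Block inversion shows that $H_t(w)^{-1}\to\operatorname{diag}(0,C(w)^{-1})$, so $\lambda_{i+1}(H_t(w))\to\lambda_i(C(w))$. The corresponding limits hold for $w_I$. We apply Lemma 6.2 to $H_t(w_I)\preceq H_t(w)$, with index $j+2$ and vector $(0,v)$. In the limit,
$$v^{\mathrm T}C_0(w)v\le\frac{V_j(w)}{V_j(w_I)}\Bigl(\sqrt{v^{\mathrm T}C_0(w_I)v}+\sqrt{\lambda_{j+1}(C(w_I))}\Bigr)^2 .$$
Both radicands are at most $|I|\sigma(I,L)^2+\theta\le N\sigma_\varepsilon^2$. For the second, this follows from $C(w_I)\preceq C_0(w_I)$ and Courant–Fischer. This proves (8).

If $h=0$, the quotient $V_j(w)/V_j(w_I)$ is the product of the ratio of the total weights and $j+1$ ratios of eigenvalues. All these ratios are at least one, so each is at most $1+4/\delta$. Together with $\lambda_{d+1}(C(w_I))\le|I|\sigma(I,L)^2+\theta$, this gives (9). ∎

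The sum in (8) includes the outliers. By (5) and (9), one reweighting approximates the optimal trimmed spectral error at every rank $d\le D$, without enlarging the rank.

We will use the following consequences of (5). If $B\le\beta N$ with $\beta<1$, and $\delta\le(1-\beta)/2$, then $(1+\delta)B<N$ and
$$W\ge\tfrac5{12}(1-\beta)N.\tag{10}$$
For $\delta=(1-\beta)/2$, we also have $1+4/\delta\le9/(1-\beta)$. Dividing (8) by $\sqrt W$ and applying Jensen's inequality then gives
$$\operatorname{dist}(b_w,\bar x_I+L)\le\alpha+\frac{10}{1-\beta}(\sigma_\varepsilon+\alpha).\tag{11}$$

**Corollary 6.4 (A single convex program).** *Suppose that $\beta:=(m_0+M)/N<1$. Let $w$ be a solution of (4) with $h=0$, $D=D_*$ and $\delta=(1-\beta)/2$. Then all admissible pairs satisfy*
$$\operatorname{dist}(b_w,\bar x_I+L)\le\frac{20\sqrt\beta}{1-\beta}\,\sigma_\varepsilon .$$

*Proof.* Let $f_k:=\langle v,x_k-\bar x_I\rangle$ for a unit vector $v\perp L$. By (8),
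$$\sum_kw_kf_k^2\le\frac{36N\sigma_\varepsilon^2}{1-\beta}.$$
This also holds for $\dim L>D_*$, since then $I=[N]$. For $\beta\ge1/4$, the assertion follows from (10) and Jensen's inequality.

Let $\beta<1/4$. We have $\sum_{k\in I}f_k=0$, $N-W\le2\beta N$ and $N-|I|\le\beta N/2$. By Cauchy–Schwarz,
$$\Bigl|\sum_kw_kf_k\Bigr|\le\Bigl|\sum_{k\in I}(1-w_k)f_k\Bigr|+\Bigl|\sum_{k\notin I}w_kf_k\Bigr|\le\bigl(\sqrt2+\sqrt{24}\bigr)\sqrt\beta\,N\sigma_\varepsilon .$$
It remains to divide by $W$ and use (10). ∎

Since $\beta\le\frac32s$, this constant is within an absolute factor of $\gamma^*$ for every profile with $s\le1/2$.

## 7 Reaching the threshold

The budget $m_0+M$ may exceed $N$ although $s<1$, as in Remark 3.4(a). An anchor for the dimensions below $h$ reduces its first summand from $m_0$ to $m_h$. We therefore construct the offset for increasing ranges of dimensions.

**Algorithm 7.1 (Robust PCA in all dimensions).**

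*Input:* the data, a profile with $s<1$, $\varepsilon>0$, and $0<\delta\le(1-s)/2$.

*Initialization:* $h:=0$, $a:=x_1$, $\beta:=(1+s)/2$.

*Iteration:* while $h\le D_*$:

1. Choose the largest $D\le D_*$ with $m_0+\dots+m_D+m_h\le\beta N$.
2. Compute a solution $w$ of (4) for $h,D,a$, with $(1-\beta)/2$ in place of $\delta$.
3. Set $a:=b_w$ and $h:=D+1$.

*Final step:* compute a solution $w$ of (4) for $h=D_*+1$, $D=D_*$, $a$ and $\delta$.

*Output:* $w$, the offset $b_w$, and the nested spaces $\hat L_d$ spanned by the first $d$ eigenvectors of $C(w)$.

Components can only be recovered if the inliers spread over their subspace. We measure this by a trimmed version of the lower frame bound in [2]. For $R:=\lceil(1+2\delta)M\rceil<|I|$ and $\dim L\ge1$, let
$$\mathcal P(I,L):=\min_{\substack{J\subseteq I\\|J|=|I|-R}}\ \ \min_{v\in L,\ \|v\|=1}\ \frac1N\sum_{k\in J}\langle v,x_k-\bar x_J\rangle^2 .$$

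**Theorem 7.2.** *Let $s<1$. The loop in Algorithm 7.1 is executed $q\le1+\log_{3/2}\frac2{1-s}$ times, and the output satisfies*
$$N-W\le(1+2\delta)\sum_dm_d .$$
*Put $\Gamma:=6\,\delta^{-1/2}\bigl(21/(1-s)\bigr)^q$. Then the following hold simultaneously for all admissible pairs $(I,L)$:*

*(i) $\sum_{k=1}^Nw_k\langle v,x_k-\bar x_I\rangle^2\le\Gamma^2N\sigma_\varepsilon^2$ for all unit vectors $v\perp L$;*

*(ii) $\operatorname{dist}(b_w,\bar x_I+L)\le2\Gamma\sigma_\varepsilon/\sqrt{1-s}$;*

*(iii) $\|\Pi_{\hat L_d}-\Pi_L\|\le\Gamma\sigma_\varepsilon/\sqrt{\mathcal P(I,L)}$ for $d=\dim L$, whenever $\mathcal P(I,L)$ is defined and positive.*

*Proof.* Put $R_h:=\beta N-m_0-\dots-m_{h-1}$. By (1),
$$R_h\ge2m_h+\tfrac12(1-s)N\qquad\text{for }h\le D_*.\tag{12}$$
In particular, step 1 finds some $D\ge h$. Let $h<h'\le D_*$ be the indices of two consecutive passes. The maximality of $D=h'-1$ and (12) give
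$$R_{h'}<m_{h'}+m_h\le\tfrac12R_{h'}+(R_h-R_{h'}),$$
so that $R_{h'}<\frac23R_h$. As $R_0\le N$, the bound on $q$ follows from (12).

We claim that after $i$ passes, every admissible pair with $\dim L<h$ satisfies
$$\sigma_\varepsilon+\operatorname{dist}(a,\bar x_I+L)\le\Bigl(\frac{21}{1-s}\Bigr)^i\sigma_\varepsilon .\tag{13}$$
For $i=0$ there is nothing to prove. In the next pass, the budget is at most $\beta N$. For every admissible pair with $\dim L\le D$, the quantity $\sigma_\varepsilon+\alpha$ of Theorem 6.3 is bounded by the right-hand side of (13). By (11),
$$\sigma_\varepsilon+\operatorname{dist}(b_w,\bar x_I+L)\le\Bigl(1+\frac{20}{1-s}\Bigr)(\sigma_\varepsilon+\alpha),$$
which proves the claim.

The final step has budget $M\le sN$. Hence (5) bounds $N-W$, and (10) gives $W\ge\frac5{12}(1-s)N$. For $\dim L\le D_*$, assertion (i) follows from (8), (13) and $1+2\sqrt{1+4/\delta}\le6/\sqrt\delta$. For larger dimensions it is immediate, since $I=[N]$. Jensen's inequality then gives (ii).

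For (iii), put $S:=C(w)-\theta\,\mathrm{Id}$. The weights lie in $[0,1]$, and $\sum_k(1-w_k)\le R$. Thus, for a unit vector $v\in L$, the value $v^{\mathrm T}Sv$ is at least the sum of the $|I|-R$ smallest numbers $\langle v,x_k-b_w\rangle^2$, $k\in I$. This sum is at least $N\mathcal P(I,L)$. It follows that $\lambda_d(S)\ge N\mathcal P(I,L)$, and so $S\succeq N\mathcal P(I,L)\,\Pi_{\hat L_d}$. For a unit vector $v\perp L$, assertion (i) now yields
$$N\mathcal P(I,L)\,\|\Pi_{\hat L_d}v\|^2\le v^{\mathrm T}Sv\le\Gamma^2N\sigma_\varepsilon^2 .$$
Since the two spaces have equal dimension, $\|\Pi_{\hat L_d}-\Pi_L\|=\|\Pi_{\hat L_d}\Pi_{L^\perp}\|$, and (iii) follows. ∎

The constant $\Gamma$ is bounded in terms of $s$ and $\delta$ alone. By Section 5, the number of arithmetic operations is polynomial in $N$, $n$, $1/\delta$ and $\Lambda$. In particular, the accuracy $\varepsilon$ and the size of the outliers enter only logarithmically. The condition $s<1$ is necessary by Theorem 3.3, and the discarded weight is optimal as well.

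**Proposition 7.3.** *Fix a profile with $s<1$, any finite $\Gamma$, and $M'<M$. There are data and an $\varepsilon>0$ for which all weights $w\in[0,1]^N$ satisfying Theorem 7.2(i) have $N-W>M'$.*

*Proof.* Let $0<\xi<1$ and $\varepsilon:=\xi^n$. For each $d\le D_*$, place a group $G_d$ of $m_d$ points at $\xi^de_{d+1}$, and place all other points at $0$. Apply (i) to $I=[N]\setminus G_d$, $L=\operatorname{span}\{e_1,\dots,e_d\}$ and $v=e_{d+1}$. As $\sigma_\varepsilon^2\le2\xi^{2d+2}$, we obtain $\sum_{k\in G_d}w_k\le2\Gamma^2N\xi^2$. Summing over $d$ and choosing $\xi$ small proves the assertion. ∎

**Remark 7.4.** Suppose that the inliers lie in general position in a $d$-dimensional affine subspace. Then $\mathcal P(I,L)>0$ as soon as $|I|-R>d$, and the errors in (ii) and (iii) tend to zero with $\varepsilon$. No incoherence parameter or condition number enters the number of tolerated outliers.

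**Remark 7.5.** The offset is also suitable for the objective $E(L,b):=\sum_k\operatorname{dist}(x_k,b+L)$ studied in [2]. For every $L$ and $b$, convexity and $w_k\le1$ give $\operatorname{dist}(b_w,b+L)\le E(L,b)/W$. Hence
$$E(L,b_w)\le(1+N/W)\min_bE(L,b).$$
For the geometric median, the corresponding factor can be of order $N$ by Counterexample 3.1.

## 8 Conclusion

One offset can serve robust PCA in all dimensions exactly when $m_0+\dots+m_{d-1}+2m_d<N$ for every $d$. Throughout this range, convex matrix-free reweighting provides such an offset, up to a prescribed accuracy, together with nested components. It discards essentially the least possible weight.

A quantitative gap remains near the threshold. The optimal constant grows like $(1-s)^{-1/2}$, whereas our bound for the efficient method, with $\delta=(1-s)/2$, is $\exp\bigl(O(\log^2\frac2{1-s})\bigr)$. We do not know whether the optimal order is attainable in polynomial time for all profiles. The iteration bound of Algorithm 5.1 has not been optimized, and the method has not been tested numerically.

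## References

1. K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. arXiv:1806.08725.
2. R. Beinert, G. Steidl. Robust PCA via regularized REAPER with a matrix-free proximal algorithm. arXiv:2005.05449.
3. A. Bhaskara, S. Kumar. Low rank approximation in the presence of outliers. arXiv:1804.10696.
4. H. Chen, D. N. Sridharan, D. Steurer. Outlier-robust mean estimation near the breakdown point via sum-of-squares. arXiv:2411.14305.
5. Z. Chen, Y. Cherapanamjeri. Statistical barriers to affine-equivariant estimation. arXiv:2310.10758.
6. Y. Cherapanamjeri, P. Jain, P. Netrapalli. Thresholding based outlier robust PCA. COLT, 2017.
7. M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.
8. J. Gao, M. Langberg, L. J. Schulman. Analysis of incomplete data and an intrinsic-dimension Helly theorem. *Discrete Comput. Geom.* 40, 2008.
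9. M. Hardt, A. Moitra. Algorithms and hardness for robust subspace recovery. arXiv:1211.1041.
10. R. A. Horn, C. R. Johnson. *Matrix Analysis*, 2nd edition. Cambridge University Press, 2013.
11. H. P. Lopuhaä, P. J. Rousseeuw. Breakdown points of affine equivariant estimators of multivariate location and covariance matrices. *Ann. Statist.* 19, 1991.
12. C. Musco, C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. NeurIPS, 2015.
13. G. Lerman, K. Li, T. Maunu, T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533.
14. G. Lerman, T. Maunu. An overview of robust subspace recovery. arXiv:1803.01013.
15. G. Lerman, M. McCoy, J. A. Tropp, T. Zhang. Robust computation of linear models by convex relaxation. *Found. Comput. Math.* 15, 2015.
16. T. Maunu, G. Lerman. Robust subspace recovery with adversarial outliers. arXiv:1904.03275.
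17. J. Steinhardt, M. Charikar, G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. ITCS, 2018.
18. H. Xu, C. Caramanis, S. Sanghavi. Robust PCA via outlier pursuit. arXiv:1010.4237.
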